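# The Sample Complexity of Input-Dependent Queries Is Exponential in the Square Root of Their Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that pays for the outputs of $K$ foundation models can choose each query in the light of the earlier answers. Xu, Xu and Zhou (2026) learn such a rule by backward Q-learning and bound its risk through the uniform error of the fitted continuation contrasts. We study how small this error and the regret can be made when each contrast lies in a known low-dimensional class on which the supremum norm is at most $\Lambda$ times the $L_2$ norm. Although every training observation records all outputs, polynomially many observations do not suffice. With at most $H$ queries per input, the logarithm of the required sample size is $(2+o(1))\sqrt{H\log K\log\Lambda}$ under explicit growth conditions. For $\Lambda=K$ and slowly growing $H$, the sample size is $K^{(2+o(1))\sqrt H}$, whereas backward Q-learning can need $K^{(1-o(1))H}$. With no cap on the queries and a large fixed $\Lambda$, it lies between $\exp(c\sqrt K)$ and $\exp(C\sqrt{K\log K})$, whereas backward Q-learning can need $\exp(cK)$.

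*Keywords:* Cost-sensitive learning; Minimax lower bound; Moment matching; Q-learning; Realizability

## 1 Introduction

When predictions are bought one at a time, the answers already received can indicate which model is worth paying for next. Exploiting this requires a decision at every collection of models that the queries may reach. There are about $K^H$ such collections when up to $H$ of $K$ models are queried, so the number of decisions can far exceed the number of training observations.

Xu, Xu and Zhou (2026), hereafter XXZ, make these decisions by estimating continuation contrasts, which compare querying one more model with stopping. Their method ACES-I fits the contrasts by backward regression. Their Theorem 4 bounds its risk on the event that all fitted contrasts are uniformly accurate to a tolerance $\epsilon_{\Delta,n}$. The strength of that guarantee depends on how small a tolerance can be attained when there are many models.

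We ask this question under favorable conditions, which suggest a polynomial answer for three reasons. First, each contrast belongs to a known class of small dimension. Second, the supremum and $L_2$ norms are comparable on each class, as XXZ assume for the prediction classes in their Theorem 2. Third, all outputs are recorded during training, so each regression uses the whole sample and any given query rule can be evaluated by replay.

The answer is neither polynomial nor exponential in $H$. We give an estimator whose regret is at most
$$
n^{-1/2}\exp\sqrt{H\log K\log\Lambda},
$$
up to a polynomial in the problem parameters and $\log n$, where $\Lambda$ is the ratio of the two norms. Our main result is a lower bound of the same form for every procedure. It matches the leading constant in the exponent when $H=K^{o(1)}$, under mild growth conditions, and it uses squared loss, linear prediction rules and one-dimensional contrast classes. We also show that the backward regression in ACES-I can amplify errors exponentially in $H$. Its dependence on the number of queries can therefore be improved to a square root in the exponent, and no further.

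### 1.1 Related work

**Lower bounds under realizability.** Knowing a class that contains the optimal value function does not make reinforcement learning easy. Lower bounds are known for offline data (Wang, Foster and Kakade, 2021; Foster et al., 2022), trajectory data (Jia et al., 2024) and simulators (Weisz, Amortila and Szepesvári, 2021). The bound of Weisz, Szepesvári and György (2022) is exponential in $\min(d^{1/4},H^{1/2})$, where $d$ is the feature dimension. In these works an observation reveals the consequences of one action or one trajectory. Here it reveals the consequences of all query sequences at once, so those arguments do not apply.

**Replay and residual tests.** A training observation is a trajectory tree in the sense of Kearns, Mansour and Ng (1999). Their sample bound scales with the complexity of the whole policy class, which here has about $K^H$ parameters. Xie and Jiang (2021) test Bellman residuals using pairs of candidate functions, and Zanette and Wainwright (2022) use general normalized test functions. Our estimator belongs to this family. The new ingredients are the soft-thresholded tests and the recursion that yields the square root. Error amplification by backward regression is a familiar phenomenon; Li and Jiang (2026) give a recent example with well-conditioned features. Theorem 3 establishes it for ACES-I with complete training data.

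**Tools for the lower bound.** We hide an average of absolute values by matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and iterate this device on a tree. We control what each collection of outputs reveals by additive secret sharing (Ito, Saito and Nishizeki, 1987).

## 2 Problem formulation

We use the model of XXZ. Each of $n$ independent observations from $P$ contains an outcome $Y$, free features and all outputs $F_1,\dots,F_K$. Model $k$ costs $c_k>0$, and $C(A)=\sum_{k\in A}c_k$. The state $Z_A$ consists of the features and the outputs in $A\subseteq[K]$.

A query rule starts at $A=\varnothing$ and uses $Z_A$ to stop or to query another model. It must stop when $|A|=H$, where $1\le H\le K$. The case $H=K$ is that of XXZ. Given prediction rules $m_A$ and a multiplier $\eta$, stopping at $A$ incurs
$$
S_A=\ell\{Y,m_A(Z_A)\}+\eta C(A).
$$
The *regret* of a procedure $g$ with prediction risk $R_P(g)$ and average cost $C_P(g)$ is $R_P(g)+\eta C_P(g)$ minus the smallest value attainable with the rules $m_A$.

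Write $A+k=A\cup\{k\}$, and let $v_A$ be the smallest conditional expected stopping loss attainable from $A$. For $|A|<H$ and $k\notin A$, the contrast is $\Delta_{A,k}=\mathbb E(v_{A+k}-S_A\mid Z_A)$. It satisfies
$$
\Delta_{A,k}=\mathbb E\Big[S_{A+k}-S_A+\min\big\{0,\min_{k'}\Delta_{A+k,k'}\big\}\,\Big|\,Z_A\Big],\tag{1}
$$
where the last term is zero when $|A+k|=H$.

A *specification* consists of the costs, the multiplier, the loss, the rules $m_A$ and a class $\mathcal Q_{A,k}$ of functions of $Z_A$ for each contrast. It is known to the learner. Norms are taken under $P$.

**Assumption 1.** The losses $\ell\{Y,m_A(Z_A)\}$ and the prices $\eta c_k$ lie in $[0,1]$. Each $\mathcal Q_{A,k}$ consists of functions bounded by $2$ and lies in an affine space of dimension at most $d$.

**Assumption 2.** For every $(A,k)$, we have $\Delta_{A,k}\in\mathcal Q_{A,k}$, and $\|f-f'\|_\infty\le\Lambda\|f-f'\|_2$ for all $f,f'\in\mathcal Q_{A,k}$.

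Throughout, $K\ge2$, $d\ge1$ and $\Lambda\ge2$. The minimax regret is
$$
\mathcal R_n=\sup_{\text{specifications}}\ \inf_{\widehat g}\ \sup_P\ \mathbb E\{\operatorname{regret}(\widehat g)\},
$$
where $P$ ranges over the distributions that satisfy both assumptions.

## 3 Method

We choose all contrasts jointly, so that (1) survives a family of tests. For a candidate $\mathbf f=(f_{A,k})$ with $f_{A,k}\in\mathcal Q_{A,k}$, define the residuals
$$
\rho_{A,k}(\mathbf f)=f_{A,k}-\Big[S_{A+k}-S_A+\min\big\{0,\min_{k'}f_{A+k,k'}\big\}\Big].
$$
Let $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$. The tests
$$
\Psi_{A,k}=\{\operatorname{soft}_t(f-f'):f,f'\in\mathcal Q_{A,k},\ 0\le t\le4\}
$$
concentrate on the inputs where two candidates disagree most.

Write $\mathbb P_n$ and $\|\cdot\|_n$ for the empirical mean and $L_2$ norm, and put $\epsilon_n=\{Kd\log(en)/n\}^{1/2}$. The estimator $\widehat\Delta$ minimizes
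$$
\max_{A,k}\ \sup_{\psi\in\Psi_{A,k}}\frac{|\mathbb P_n\{\psi\,\rho_{A,k}(\mathbf f)\}|}{\|\psi\|_n+\epsilon_n}\tag{2}
$$
over $\mathbf f$, to within $\epsilon_n$. The fitted rule queries a model with the smallest fitted contrast if that contrast is negative, and otherwise stops. The method does not need to know $\Lambda$.

## 4 Theoretical analysis

Proofs are in the Supplementary Material. Unless stated otherwise, $c$ and $C$ are positive universal constants.

### 4.1 Guarantees for joint fitting

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-1/n$,*
$$
\max_{A,k}\|\widehat\Delta_{A,k}-\Delta_{A,k}\|_\infty\le CH\Lambda^2\epsilon_n\exp\sqrt{H\log K\log\Lambda}.
$$
*Consequently, $\mathcal R_n\le CH^2\Lambda^2\epsilon_n\exp\sqrt{H\log K\log\Lambda}$.*

The proof divides the queries into stretches. Over a stretch of $m$ queries, the inherited uniform error passes through without growth, while new error of order $K^{m/2}\epsilon_n$ accumulates in $L_2$. Returning to the supremum norm costs a factor $\Lambda$. After $i$ returns the error is about $\Lambda^i\epsilon_n$, so the next stretch can have length $2i\log\Lambda/\log K$. These lengths grow linearly in $i$, which produces the square root.

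**Remark 1.** If the losses are replaced by estimates with uniform error $\epsilon_m$, then (2) changes by at most $2\epsilon_m$. The bound on the contrasts then holds with $\epsilon_n+\epsilon_m$ in place of $\epsilon_n$.

### 4.2 Minimax optimality

**Theorem 2 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $H_0$ be an integer with $1\le H_0\le H-3$, and suppose that $K\ge2C_\varepsilon H_0$ and $\Lambda\ge2C_\varepsilon$. For $n\ge1$, put*
$$
\delta_n=\frac1{C_\varepsilon H_0^3}\min\left[1,\ \frac{1}{K\Lambda^2\sqrt n}\exp\left\{(1-\varepsilon)\sqrt{H_0\log\frac{K}{C_\varepsilon H_0}\,\log\frac{\Lambda}{C_\varepsilon}}\right\}\right].
$$
*There exist a specification with squared loss and $\eta=d=1$, a budget $B$, and a finite family of distributions satisfying Assumptions 1 and 2 such that:*

*(i) Under each distribution, $m_A$ is linear and equals $\mathbb E(Y\mid Z_A)$, and an optimal rule has average cost $B$ and risk zero.*

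*(ii) Every learned procedure, with arbitrary prediction rules and randomization, satisfies*
$$
\max_P\mathbb E\{R_P(\widehat g)+C_P(\widehat g)-B\}\ge\delta_n.
$$
*In particular, $\mathcal R_n\ge\delta_n$.*

*(iii) Every estimator $\widetilde\Delta$ of the contrasts satisfies*
$$
\max_P\mathbb P\Big(\max_{A,k}\|\widetilde\Delta_{A,k}-\Delta_{A,k}\|_\infty\ge\delta_n\Big)\ge\frac18.
$$

By part (ii), every procedure that respects the budget has worst-case excess risk at least $\delta_n$. Part (iii) limits the tolerance $\epsilon_{\Delta,n}$ that any contrast learner can guarantee under Assumptions 1 and 2.

Let $n^*$ be the smallest $n$ with $\mathcal R_n\le K^{-4}$.

**Corollary 1 (Sample complexity).** *Suppose that $d\le K$.*

*(i) If $\Lambda\to\infty$, $\log H=o(\log K)$ and $\log(K\Lambda)=o(\sqrt{H\log K\log\Lambda})$, then*
$$
\log n^*=(2+o(1))\sqrt{H\log K\log\Lambda}.
$$

*(ii) There is a constant $\Lambda_0$ such that, for $H=K$ sufficiently large and $\Lambda_0\le\Lambda\le K$,*
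$$
c\sqrt{K\log\Lambda}\le\log n^*\le C\sqrt{K\log K\log\Lambda}.
$$

For example, let $\Lambda=K^\alpha$ with fixed $\alpha>0$, and let $H\to\infty$ with $H=K^{o(1)}$. Then $n^*=K^{(2+o(1))\sqrt{\alpha H}}$. By comparison, Hoeffding's inequality shows that polynomially many observations suffice to compete with the best fixed collection at the same accuracy.

In the construction, a small signal on typical inputs forces a signal $\Lambda$ times larger on rare inputs. Each collection has its own rare inputs, and a query rule can steer every input to a collection for which it is rare. The enlarged signal thus becomes typical at an earlier state, where the construction is repeated. Moment matching prevents the learner from pooling the weak evidence held by different collections.

### 4.3 Comparison with backward Q-learning

Consider Steps 1–4 of ACES-I at a given multiplier, with least-squares contrast fits. Suppose that it uses $N_{\rm f}\ge2$ nonempty folds whose sizes differ by at most one.

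**Theorem 3 (Error amplification).** *Let $3\le h\le H-2$ be an integer, and put $q=\lfloor(K-4)/h\rfloor$ and $\lambda=\min(\Lambda,\sqrt q)$. Suppose that $\lambda\ge3$ and $n\ge9K\log(2N_{\rm f}K)$. There are a specification with $\eta=d=1$ and a distribution satisfying Assumptions 1 and 2 for which the fitted procedure has expected regret at least*
$$
\frac ch\min\left\{1,\frac{(\lambda/3)^{h-2}}{\sqrt n}\right\},
$$
*where $c>0$ depends only on $N_{\rm f}$.*

In the example above with $\Lambda=K$, taking $h=H-2$ shows that the regret can exceed $K^{-4}$ at sample sizes $K^{(1-o(1))H}$. For $H=K$ and $\Lambda\ge4$, taking $h=\lfloor K/20\rfloor$ gives the same conclusion at sample sizes $e^{cK}$. In both cases joint fitting needs far fewer observations.

## 5 Discussion

Correctly specified, well-conditioned contrast classes and complete training data do not give a polynomial guarantee for input-dependent queries. The obstacle is branching. If models are queried in a fixed order, the factor $\sqrt K$ in (4) below becomes one, and the uniform error is at most $CH\Lambda\epsilon_n$. The restriction to cascades, which XXZ suggest for computational reasons, therefore has a statistical benefit as well.

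The results have three limitations. First, a factor $\sqrt{\log K}$ separates the exponents when $H=K$. Second, we give no efficient algorithm for minimizing (2). Third, the hard instances are artificial. Their outputs encode many bits, and their cost curves are step functions, so they do not meet the cost-curve assumption that XXZ use to choose the multiplier. Whether the lower bound persists for outputs with a bounded number of values remains open.

## Supplementary Material

### A Proof of Theorem 1

**Step 1: Uniform concentration.** Each class has a $1/n$-net in the uniform norm with at most $(Cn)^d$ elements. A product $\psi\rho_{A,k}(\mathbf f)$ is a Lipschitz function of a threshold and at most $K+2$ class members. There are at most $K2^K$ pairs $(A,k)$. Hence all pairs $(\psi,\rho)$ have a $C/n$-net of log-cardinality at most $Cn\epsilon_n^2$.

Since $|\psi|\le4$ and $|\rho|\le6$, Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
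$$
|(\mathbb P_n-P)\psi\rho|+|(\mathbb P_n-P)\psi^2|\le C\epsilon_n(\|\psi\|_2+\epsilon_n)
$$
for all such pairs. On this event, $\|\psi\|_n+\epsilon_n$ and $\|\psi\|_2+\epsilon_n$ are within a constant factor of each other.

By (1), the true residuals have conditional mean zero. Thus (2) is at most $C\epsilon_n$ at $\Delta$, and hence also at $\widehat\Delta$. It follows that
$$
|\mathbb E\{\psi\rho_{A,k}(\widehat\Delta)\}|\le C\epsilon_n(\|\psi\|_2+\epsilon_n),\qquad\psi\in\Psi_{A,k},\tag{3}
$$
where the expectation is over a new observation.

**Step 2: One query.** Put $e_{A,k}=\widehat\Delta_{A,k}-\Delta_{A,k}$. For $t\in[0,4]$, let
$$
u_0(t)=0,\qquad u_j(t)=\max_{|A|=H-j,\ k\notin A}\|(|e_{A,k}|-t)_+\|_2.
$$
Fix $(A,k)$ with $|A|=H-j$. We have $\rho_{A,k}(\widehat\Delta)-\rho_{A,k}(\Delta)=e_{A,k}-\xi$, where $|\xi|\le\max_{k'}|e_{A+k,k'}|$, and $\xi=0$ if $j=1$. For the test $\psi=\operatorname{soft}_t(e_{A,k})$,
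$$
\mathbb E(\psi e_{A,k})=t\,\mathbb E|\psi|+\|\psi\|_2^2,\qquad
\mathbb E(\psi\xi)\le t\,\mathbb E|\psi|+\|\psi\|_2\sqrt K\,u_{j-1}(t).
$$
The second relation uses Cauchy–Schwarz and bounds a maximum of squares by their sum. Substitute both into (3), and divide by $\|\psi\|_2$ when it exceeds $\epsilon_n$. This gives
$$
u_j(t)\le\sqrt K\,u_{j-1}(t)+C\epsilon_n.\tag{4}
$$

**Step 3: Stretches.** Let $E_0=0$ and $E_j=\max_{|A|\ge H-j,\,k}\|e_{A,k}\|_\infty$. Then $u_j(E_j)=0$, and (4) gives $u_{j+m}(E_j)\le C\epsilon_nK^{(m-1)/2}$. Since $\|e\|_2\le t+\|(|e|-t)_+\|_2$, Assumption 2 yields
$$
E_{j+m}\le\Lambda\{E_j+C\epsilon_nK^{(m-1)/2}\}.
$$
Give the $i$th stretch length $1+\lfloor2i\log\Lambda/\log K\rfloor$, shortening the last one if necessary. By induction, the error after $i$ stretches is at most $Ci\Lambda^{i+1}\epsilon_n$.

The first $i$ full stretches have total length at least $\max(i,\,i^2\log\Lambda/\log K)$. Thus at most $\min\{H,\lceil\sqrt{H\log K/\log\Lambda}\rceil\}$ stretches are needed, which proves the first claim.

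By telescoping, the regret is the expected sum, over visited states, of the contrast of the chosen action minus that of the best action, with stopping assigned contrast zero. Each of the at most $H$ terms is at most $2E_H$. Outside the event of Step 1, the regret is at most $H+1$. The second claim follows. ∎

### B From word games to prediction problems

A *word game* of length $h$ has finite alphabets $\mathcal X_1,\dots,\mathcal X_h$. A word is a sequence $w=(x_1,\dots,x_t)$ with $x_i\in\mathcal X_i$, and it is complete if $t=h$. Each nonempty word carries a finite-valued random signal. Let $\mathcal F_w$ be generated by the signals of $w$ and its prefixes.

Each complete word has a payoff $\Pi_w\in[0,1]$, which is a known function of those signals. Only the joint law of the signals is unknown. Set $V_w=\Pi_w$ for complete words, and otherwise
$$
Q_{wx}=\mathbb E(V_{wx}\mid\mathcal F_w),\qquad V_w=\max_xQ_{wx}.
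$$

We turn the game into a prediction problem with $K=2+\sum_t|\mathcal X_t|$ models, $\eta=1$ and the intercept as the only feature.

Let $Y\in\{-1,1\}$ and $I\in\{1,2\}$ be uniform, independent of each other and of the signals. Two *answer models*, each of cost $1/2$, return $F_i=Y\mathbf 1\{I=i\}$. For each position $t$ and letter $x\in\mathcal X_t$ there is a *letter model* of cost $\kappa=1/(8h)$. We identify a word with its set of letter models. For each complete word, generate a hint $I_w$ by flipping $I$ with conditional probability $\kappa(1-\Pi_w)$.

To *share* a finite-valued variable among a set of models, regard it as an element of a finite cyclic group. Give the models one summand each, drawn uniformly subject to their sum being that variable. Using fresh randomness each time, share:

- the signal of each word $w$ among the letters of $w$;
- the hint $I_w$ among the letters of each complete word $w$;
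- the index $I$ among each set consisting of a complete word and one further letter.

A letter model outputs an injective real encoding of its summands. A collection of letters then determines the variables whose sharing sets it contains. Given those variables, its outputs are independent of $Y$, $I$, the signals and the hints. In particular,
$$
m_A=\sum_{i\in A\cap\{1,2\}}F_i=\mathbb E(Y\mid Z_A),\qquad (Y-m_A)^2=\mathbf 1\{I\notin A\}.
$$

Call $A$ *simple* if it contains no answer model and at most one letter per position. Let $w(A)$ be the longest word contained in a simple set $A$. The signals revealed by $A$ generate $\mathcal F_{w(A)}$. Put $U_A=\Pi_A$ for complete words, and for other simple sets put
$$
U_A=\max_{k:\ A+k\text{ simple}}\mathbb E(U_{A+k}\mid\mathcal F_{w(A)}).
$$

**Lemma 1.** *Suppose that $H\ge h+2$.*

*(a) For simple $A$,*
$$
v_A-C(A)=\tfrac12+(h-|A|)\kappa+\tfrac\kappa2(1-U_A).
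$$
*This value is attained with zero prediction loss. If $|A|<h$, stopping or querying an answer model is worse by at least $1/16$.*

*(b) For every word, $U_w=V_w$.*

*(c) If $A+k$ is not simple, then $\Delta_{A,k}$ does not depend on the law of the signals.*

*Proof.* Suppose that $A$ has no answer model and has no letter at exactly $i$ positions. Stopping costs $1$ beyond $C(A)$. Querying an answer model costs at least $1/2$. If $i\ge1$, it leads to an expected further loss of at least $3/4$, because $I$ is independent of $Z_A$. Backward induction gives $v_A-C(A)\ge1/2+i\kappa$.

At a complete word, querying the hinted answer model and then, if necessary, the other one costs $1/2+\kappa(1-\Pi_w)/2$ on average. An extra letter leads to at least $1/2+\kappa$, and the remaining actions are also no better.

At any other simple set, induction shows that the best letter at an empty position gives the value in (a), which is at most $11/16$. A second letter at an occupied position gives at least $1/2+(h-|A|+1)\kappa$, which is larger. This proves (a).

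For (b), we show by backward induction that $U_A\le V_{w(A)}$, with equality for words. The word $w(A+k)$ is a fixed extension of $w(A)$, possibly trivial, and $V$ is a supermartingale along any fixed word. This gives the inequality. Choosing the next letter in order gives equality for words.

For (c), a nonsimple set either reveals $I$ or is independent of it, and its supersets are nonsimple. By backward induction, its value is a known function of $I$ in the first case and a known constant in the second. The conditional law of $I$ at every state is known, since it is uniform, degenerate, or determined by $I_w$ and $\Pi_w$. ∎

When $A+k$ is simple, part (a) gives
$$
\Delta_{A,k}=(h-|A|)\kappa-\tfrac12+\tfrac\kappa2\{1-\mathbb E(U_{A+k}\mid\mathcal F_{w(A)})\}.\tag{5}
$$
If $A=w$ and $A+k=wx$ are words, the conditional expectation in (5) is $Q_{wx}$.

### C Proof of Theorem 2 and Corollary 1

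Fix an integer $r\ge1+3/\varepsilon$. Constants $c_r$ and $C_r$ depend only on $r$.

#### C.1 Labels with matching moments

Let $\mathcal B=\{j/r:j=-r,\dots,r\}$.

**Lemma 2.** *There are an integer $D\ge2$, constants $\mu\ge0$ and $0<\gamma\le1$, and multisets $\mathcal T_b$, $b\in\mathcal B$, each consisting of $D$ elements of $\mathcal B$, with the following properties.*

*(a) The average of $|x|$ over $\mathcal T_b$ is $\mu+\gamma b$.*

*(b) Let $(b_1,\dots,b_{2D})$ concatenate independent uniformly random orderings of $\mathcal T_b$ and $\mathcal T_{-b}$. For each multi-index $\mathbf i$, there is a polynomial $p_{\mathbf i}$ with $p_{\mathbf i}(b)=\mathbb E\prod_sb_s^{i_s}$ on $\mathcal B$. Its degree is at most $\min(2r,|\mathbf i|/r)$ and its coefficients are bounded by $C_r$.*

*Proof.* No polynomial of degree below $r$ equals $|x|$ on $\mathcal B$, because it would agree with $x$ at $r+1$ points. Hence there is a rational signed measure $\omega$ on $\mathcal B$ that annihilates these polynomials and has $\gamma=\int|x|\,d\omega>0$.

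Scale $\omega$ by a small positive rational so that $\nu_b=\operatorname{Unif}(\mathcal B)+b\omega$ is a probability measure for every $b\in\mathcal B$. Let $D$ be a common denominator of all masses, and let $\mathcal T_b$ have empirical measure $\nu_b$. This gives (a).

The average of a monomial of degree $i$ over orderings is a homogeneous symmetric polynomial. It is therefore a linear combination of products of power sums whose orders add to $i$. Power sums of $\mathcal T_{\pm b}$ are constant in $b$ at orders below $r$ and affine in $b$ at all orders. Thus the expectation in (b) is a polynomial of degree at most $|\mathbf i|/r$.

Let $p_{\mathbf i}$ be its interpolant on the $2r+1$ points of $\mathcal B$, which has no larger degree. Its values there lie in $[-1,1]$, so Lagrange's formula bounds its coefficients. ∎

Put $\lambda=\gamma\Lambda$, and let $q$ be the largest multiple of $D$ with $4+8qH_0\le K$. For large enough $C_\varepsilon$, we have $\lambda\ge2$ and $q\ge\max\{D,K/(32H_0)\}$. Define
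$$
\Xi=\sqrt{H_0\log q\log\lambda},\qquad L=\left\lfloor\frac{\Xi-\log q}{\log\lambda}\right\rfloor .
$$
Assume for now that $L\ge1$. For $0\le l<L$, put
$$
h_l=1+\left\lceil\frac{2l\log\lambda}{\log q}\right\rceil,\qquad M_l=\frac{q^{h_l}}D.
$$
Then
$$
\lambda^{2l}\le M_l\le e^{2\Xi},\qquad
\sum_{l<L}h_l\le2L+\frac{L^2\log\lambda}{\log q}\le H_0,\qquad
\lambda^L\ge\frac{e^\Xi}{q\lambda}.\tag{6}
$$

Build a tree with its root at level $L$ and its leaves at level $0$. A node $u$ at level $l+1$ has children $(u,\mathbf j,\chi)$, with *address* $\mathbf j\in[q]^{h_l}$ and *side* $\chi\in\{-1,1\}$.

Partition $[q]$ into groups of size $D$. Children that share the first $h_l-1$ address digits and the group of the last digit form a *block*. Thus $u$ has $M_l$ blocks of $2D$ children each.

The root has a label in $\{-1,1\}$. Given the label $b_u$, label side $\chi$ of each block by an independent uniformly random ordering of $\mathcal T_{\chi b_u}$. For every resulting labeling, averaging over the last address digit gives exactly
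$$
\frac1q\sum_{j_{h_l}=1}^q|b_{(u,\mathbf j,\chi)}|=\mu+\gamma\chi b_u.\tag{7}
$$
Each labeling will define one distribution $P$.

#### C.2 The game

Let $R_0\ge7$, to be chosen in Section C.4, and set
$$
a_0=\min\left\{\frac1{\Lambda R_0\sqrt n},\frac1{\Lambda\lambda^{L-1}}\right\},\qquad a_l=\lambda^la_0.
$$
Then $\Lambda a_l\le1$ for $l<L$, and $a_L\le1$.

**Letters.** The game has length $h=1+\sum_lh_l\le H-2$. Its first letter specifies a guess $g_1\in\{-1,1\}$. Rounds $l=L-1,\dots,0$ follow, and round $l$ has $h_l$ steps.

At step $t\ge2$, the letter is $(j_t,s_t,\chi_t,g_t)\in[q]\times\{-1,1\}^3$. Starting from the root, each round moves to the child specified by its digits $j_t$ and the side $\chi_t$ of its last step. We add copies of first letters until there are exactly $K$ models.

**Signals.** For $2\le t\le h$, let the *pointers* $(J_t,\Sigma_t)$ be independent and uniform on $[q]\times\{-1,1\}$. A node at level $l<L$ is *marked* if its address equals the sequence of $J_t$ in round $l$. Put $\phi_u=\Lambda$ for marked nodes and $\phi_u=1$ otherwise.

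Given the pointers, the nonroot nodes have independent *coins* $\zeta_u\in\{-1,1\}$ with means
$$
(\phi_u-1)a_lb_u\quad\text{at levels }l\ge1,\qquad \phi_ua_0b_u\quad\text{at level }0.
$$
The signal of a word of length $t$ contains $(J_{t+1},\Sigma_{t+1})$ if $t<h$. It also contains $\zeta_u$ if step $t$ ends a round at $u$.

**Payoff.** Start with $G_1=g_1$ and $W_1=0$, and put $\tau_t=s_t\Sigma_t$. Update
$$
(G_t,W_t)=\begin{cases}\tau_t\,(g_t,\ W_{t-1}+g_t\zeta_u),&\text{if step }t\text{ ends a round at }u,\\ \tau_t\,(G_{t-1},\ W_{t-1}),&\text{otherwise.}\end{cases}
$$
Step $t\ge2$ is a *fault* if $(j_t,s_t)\ne(J_t,\Sigma_t)$, or if it ends a round and $\chi_t\ne G_{t-1}$. Let $N_t$ count the faults through step $t$. For a fixed word, $G_t$ and $N_t$ depend only on the pointers.

The *score* is $W_h-4LN_h$, and the payoff is
$$
\Pi=1-\frac{L-\text{score}}{4Lh}.
$$
Since $|W_h|\le L$, we have $\Pi\in[0,1]$. For the same reason, optimal play from any word makes no further fault.

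#### C.3 The contrasts satisfy the assumptions

For a fixed word, let $\phi_t=\Lambda$ if all digits of the current round through step $t$ match their pointers, and let $\phi_t=1$ otherwise. Put $\theta_l=\Lambda\mu\sum_{i<l}a_i$. Write $Q_t$ for the value $Q_{wx}$ of the letter at step $t$, expressed in units of score.

**Lemma 3.** *If step $t$ ends round $l$ at node $u$, then*
$$
Q_t=\theta_l-4LN_t+\tau_t(W_{t-1}+g_t\phi_ta_lb_u).\tag{8}
$$
*If $t$ is another step of round $l$, and the round started at $u$, then*
$$
Q_t=\theta_l-4LN_t+\phi_ta_l\mu+\tau_t(W_{t-1}+G_{t-1}\phi_t\gamma a_lb_u).\tag{9}
$$
*Finally, $Q_1=\theta_L+g_1a_Lb_{\rm root}$.*

*Proof.* At $t=h$, (8) follows from the mean of the leaf coin. Suppose that the formulas hold at step $t+1$, which lies in a round $l$ that started at $u$.

Choose the best letter without a fault. If it ends the round, its guess is the sign of the child's label, which gives the absolute value of that label in (8). Now average over the pointer of step $t+1$, using (7) if that step ends the round. In both cases the result is
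$$
\theta_l-4LN_t+W_t+\phi\,a_l(\mu+\gamma G_tb_u),
$$
where $\phi=\Lambda$ if step $t+1$ opens the round, and $\phi=\phi_t$ otherwise.

In the latter case this is (9). In the former it equals $\theta_{l+1}-4LN_t+W_t+G_ta_{l+1}b_u$. For $t=1$, this is the last claim. For $t>1$, the coin in $W_t$ contributes $G_t(\phi_t-1)a_{l+1}b_u$ in conditional mean, which gives (8). ∎

By (5) and Lemma 3, the contrast from a word to its extension by one letter has the form $f_0+b_u\varphi$. The node $u$ is determined by the extended word, and the functions $f_0$ and $\varphi$ are known. Moreover, $\alpha\le|\varphi|\le\Lambda\alpha$ for some constant $\alpha>0$.

Take the class $\{f_0+b\varphi:|b|\le1\}$. It satisfies Assumption 2. It is bounded by $2$, since the contrast in (5) lies in $[-1/2,0]$ and $|\varphi|\le\kappa$.

We claim that no other contrast depends on the labels, so that the other classes can be singletons. Fix a word $w$ of length $t\ge2$ and a prefix $w'$ of length at most $t-2$. Given $\mathcal F_{w'}$, the sign $\tau_t$ is uniform and independent of the parenthesis it multiplies in (8) or (9). Hence $\mathbb E(V_w\mid\mathcal F_{w'})$ is a known function of the revealed pointers.

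Now use backward induction over simple sets $A$ that are not words.

- If $A+k$ is a word of length $t$, then $w(A)$ has length at most $t-2$, and the preceding paragraph applies.
- If $A+k$ is simple but not a word, then $U_{A+k}$ is a known function of the pointers by induction. The unrevealed pointers are uniform and independent of $\mathcal F_{w(A)}$.

In both cases $\mathbb E(U_{A+k}\mid\mathcal F_{w(A)})$ is a known function of the pointers, and so is $U_A$. The second argument also covers a move from a word to a simple set that is not a word. Lemma 1(c) covers all remaining moves, which proves the claim.

The optimal score $\theta_L+a_L$ is the same for all labelings. Lemma 1 therefore gives Theorem 2(i), with $B=v_\varnothing$.

#### C.4 The root label is hidden

**Lemma 4.** *Take $R_0=C_r\exp\{3\Xi/(r-1)\}$ with $C_r$ large enough. Draw the root label uniformly and the other labels as in Section C.1. Then every test of the root label from $n$ observations errs with probability at least $1/8$.*

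*Proof.* The training sample is generated from the pointers and coins by a mechanism that does not involve the labels. We may therefore reveal all pointers and coins to the test.

Put $x_l=(\Lambda a_lR_0)^2$, so that $nx_l\le\lambda^{2l}\le M_l$ for $l<L$. Let $n_{l,\beta}$ count the observations whose pointers in round $l$ fall in block position $\beta\in[M_l]$. This count is binomial with parameters $n$ and $1/M_l$, so
$$
\mathbb E(1+x_l)^{n_{l,\beta}}=(1+x_l/M_l)^n\le e.
$$
By Markov's inequality, with probability at least $1/2$,
$$
\sum_\beta(1+x_l)^{n_{l,\beta}}\le2eLM_l\qquad\text{for all }l<L.\tag{10}
$$
Fix pointers satisfying (10). They are independent of the labels. Let $n_u$ count the observations in which $u$ is marked, with $n_{\rm root}=0$.

Let $\mathsf P_u(b)$ be the law of all observed coins at $u$ and its descendants given $b_u=b$, with the descendants' labels integrated out. Regard it as a vector in a finite-dimensional complex $\ell_1$ space. We show by induction on the level $l$ of $u$ that it extends to a polynomial satisfying
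$$
\|\mathsf P_u(z)\|_1\le e(1+x_l)^{n_u/2},\qquad z\in\mathbb C,\quad|z|\le R_0.\tag{11}
$$

The $\ell_1$ norm is multiplicative under tensor products. A coin with mean $\alpha z$ corresponds to the vector $\frac12(1+\alpha z,1-\alpha z)$, whose norm is at most $(1+\alpha^2|z|^2)^{1/2}$. At a leaf, the norm in (11) is therefore at most $(1+x_0)^{n/2}\le e$.

Suppose that (11) holds at level $l$, and let $u$ have level $l+1$. For each child $s$, write $\mathsf P_s(z)=\sum_i\pi_{s,i}z^i$. Cauchy's estimate gives
$$
\|\pi_{s,i}\|_1\le e(1+x_l)^{n_s/2}R_0^{-i}.
$$
By Lemma 2(b), the law of the coins in and below block $\beta$ extends to
$$
\mathsf B_\beta(z)=\sum_{\mathbf i}p_{\mathbf i}(z)\bigotimes_{s\in\beta}\pi_{s,i_s}.
$$
For $|z|\le R_0$, the difference $p_{\mathbf i}(z)-p_{\mathbf i}(0)$ vanishes if $|\mathbf i|<r$, and otherwise has modulus at most $C_rR_0^{|\mathbf i|/r}$. Also, $\mathsf B_\beta(0)$ is a probability vector, and $\sum_{s\in\beta}n_s=2n_{l,\beta}$. Since $R_0^{1/r-1}\le1/2$,
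$$
\begin{aligned}
\|\mathsf B_\beta(z)\|_1
&\le1+C_r(1+x_l)^{n_{l,\beta}}\sum_{|\mathbf i|\ge r}R_0^{(1/r-1)|\mathbf i|}\\
&\le1+C_rR_0^{1-r}(1+x_l)^{n_{l,\beta}}.
\end{aligned}
$$

The blocks are independent given $b_u$. By (10), their tensor product has norm at most $\exp(C_rLM_lR_0^{1-r})$. This is at most $e$ by the choice of $R_0$, because $L\le\lambda^L\le e^\Xi$ and $M_l\le e^{2\Xi}$. The coins at $u$ are fair when $u$ is unmarked, so they contribute at most $(1+x_{l+1})^{n_u/2}$. This proves (11).

At the root, Cauchy's estimate now gives
$$
\tfrac12\|\mathsf P_{\rm root}(1)-\mathsf P_{\rm root}(-1)\|_1\le\frac e{R_0-1}\le\frac12.
$$
Every test thus has conditional error probability at least $1/4$ on the event (10). ∎

#### C.5 Conclusion

The feature is constant, so the first action of a learned rule depends only on the training sample and its own randomization. Replacing its prediction rules by the conditional means $m_A$ cannot increase its risk.

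A first letter with the wrong guess loses $2a_L$ in score. A letter at a later position, if queried first, causes a fault with probability at least $1/2$. Its expected score is then at most $-L$, so it loses at least $L+a_L\ge2a_L$. By Lemma 1, every first action other than a first letter with the correct guess therefore incurs regret at least
$$
\Gamma=\frac\kappa2\cdot\frac{2a_L}{4Lh}=\frac{a_L}{32Lh^2}.
$$
Lemma 4 shows that the average regret under the prior is at least $\Gamma/8$.

The contrast of a fixed first letter differs by $\Gamma$ between the two root labels. By Lemma 4, any estimate of it errs by at least $\Gamma/2$ with probability at least $1/8$.

Finally, (6) and $R_0\le C_re^{\varepsilon\Xi}$ give
$$
a_L=\min\left\{\gamma,\frac{\lambda^L}{\Lambda R_0\sqrt n}\right\}\ge c_r\min\left\{1,\frac{e^{(1-\varepsilon)\Xi}}{K\Lambda^2\sqrt n}\right\}.
$$
Since $L\le H_0$ and $h\le2H_0$, parts (ii) and (iii) follow.

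If the formula for $L$ gives $L<1$, then $e^\Xi<K\Lambda$, and it suffices to prove a bound $c_r/\sqrt n$. Use the same construction with $L=1$ and $q=D$. Then $h=2$ and $M_0=1$, so the proof of Lemma 4 works with $R_0=C_r$ and gives this bound. ∎

*Proof of Corollary 1.* Theorem 1 gives
$$
\log n^*\le2\sqrt{H\log K\log\Lambda}+O\{\log(K\Lambda)\},
$$
which proves both upper bounds. For large $K$, the factor $1/(C_\varepsilon H_0^3)$ exceeds $K^{-4}$. Theorem 2 then gives
$$
\log n^*\ge2(1-\varepsilon)\sqrt{H_0\log\frac K{C_\varepsilon H_0}\log\frac\Lambda{C_\varepsilon}}-2\log(K\Lambda^2).
$$
The conditions in (i) imply $H\to\infty$. Take $H_0=H-3$, pass to the limit and let $\varepsilon\downarrow0$. For (ii), take $\varepsilon=1/2$ and $H_0=\lfloor K/(3C_\varepsilon)\rfloor$. ∎

### D Proof of Theorem 3

Put $y=\min\{1,(\lambda/3)^{h-2}/(4\sqrt n)\}$. Use a game of length $h$ whose alphabets after the first are $[q]$. The first alphabet has $K-2-q(h-1)\ge2$ letters. One of these letters is called *risky*, as is every word that begins with it.

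Words of length $t<h$ reveal an independent uniform pointer $J_{t+1}\in[q]$, common to all words of that length. Complete words reveal a common independent fair sign $\zeta$. The payoff is $(1+\zeta)/2$ for risky words and $(1+y)/2$ for the others. Apply the construction of Section B. Choosing the risky first letter incurs regret at least $\kappa y/4$.

For a risky word $w$ of length $t$, let $\Delta_w$ be the contrast of appending its last letter. If $2\le t<h$, put $\varphi_w=1$ when that letter equals $J_t$, and $\varphi_w=1/\lambda$ otherwise. If $t\in\{1,h\}$, put $\varphi_w=1$. Use the class
$$
\{\Delta_w-\tfrac\kappa2b\varphi_w:|b|\le1\},
$$
and let every other class contain only its true contrast. Assumptions 1 and 2 hold.

Consider two independent events.

- In every fold, the mean of $\zeta$ is at least $1/(2\sqrt n)$. By the Paley–Zygmund inequality and symmetry, this has probability at least $(3/32)^{N_{\rm f}}$.
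- In the complement of every fold, each value of each pointer has frequency at most $2/q$. By Chernoff's inequality, this fails with probability at most $N_{\rm f}Ke^{-n/(9K)}\le1/2$.

Suppose that both events occur, and first suppose that the true prediction rules are used. Write the pseudo-outcome for $\Delta_w$ as $\Delta_w-\kappa\xi_w/2$. The fitted coefficient is $\sum\varphi_w\xi_w/\sum\varphi_w^2$, clipped to $[-1,1]$.

At length $h$, we have $\xi_w=\zeta/2$, so every temporary coefficient is at least $1/(4\sqrt n)$.

Suppose that all temporary coefficients at length $t+1$ are at least $b>0$. Appending $J_{t+1}$ to a risky word $w$ of length $t$ is optimal under the true contrasts, and the extended word has $\varphi=1$. Hence $\xi_w\ge b$ for every observation. For $2\le t<h$, the empirical mean of $\varphi_w$ is at least $1/\lambda$, and that of $\varphi_w^2$ is at most $1/\lambda^2+2/q\le3/\lambda^2$. The temporary coefficients at length $t$ are therefore at least $\min(1,\lambda b/3)$.

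It follows that all temporary coefficients at length $2$ are at least $y$. The held-out pseudo-outcomes at length $1$ then have $\xi_w\ge y$, so the final coefficient there is at least $y$. The fitted contrast of the risky letter is below every other contrast at $\varnothing$, and below zero, by at least $\kappa y/4$. ACES-I therefore selects it.

It remains to allow fitted prediction rules. Take the coefficient domains $[-1,1]^{1+|A|}$ and scale the letter outputs into $[0,\delta]$. For collections of letters, every fitted prediction is within $2K\delta$ of the corresponding sample mean of $Y$. The relevant differences of stopping losses thus change by $O(K\delta)$. The finitely many contrast fits are continuous in these differences, so the risky letter is still selected when $\delta$ is small enough.

The expected regret is at least $(3/32)^{N_{\rm f}}\kappa y/8$, as required. ∎

## References

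Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

Kearns, M., Mansour, Y. and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

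Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Weisz, G., Amortila, P. and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

Weisz, G., Szepesvári, C. and György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Xu, Z., Xu, X. and Zhou, D. (2026). Prediction with foundation models under deployment budgets. arXiv:2611.12466.

Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
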